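\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\def\eps{\varepsilon}
\def\Oh{\mathcal{O}}
\def\uu{\mathsf{u}}
\def\rmin{\mathtt{realmin}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Persistent subnormal entries in computed Cholesky factors\\
of finite difference reaction-diffusion matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Cholesky factorisation, in natural order, of the five-point matrix
for $-\eps^2\Delta u+bu=f$, with constant $b$, on a uniform mesh of width
$h=1/N$. Nhan and Madden inferred from the decay of the exact fill-in that,
for small $\eps$, only $\Oh(N^2)$ entries survive underflow. We determine
how far this conclusion extends, for $\kappa=bh^2/\eps^2\ge1/2$, in IEEE
single and double precision, when the matrix is multiplied by any scalar of
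moderate size. Outside narrow margins around explicit thresholds, the
computed factor has $\Oh(N^2)$, $N^3/2+\Oh(N^2)$ or $N^3+\Oh(N^2)$ nonzero
entries. In the last two cases, almost all of them equal minus the smallest
subnormal number. The first case holds for every such scaling if
$\kappa\ge0.8$, but not if $\kappa\le0.77$. We also give convection-diffusion
examples in which the same effect fills half of the $U$ factor for very
small $\eps$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Our model problem is the reaction-diffusion equation
\begin{equation}\label{eq:pde}
-\eps^2\Delta u+bu=f\quad\text{on }(0,1)^2,
\end{equation}
with Dirichlet data and a constant $b>0$. Apply central differences on a
uniform mesh of width $h=1/N$, put $m=N-1$, and number the $m^2$ unknowns
row by row. The system matrix has the stencil
\begin{equation}\label{eq:A}
A=t^2\begin{pmatrix}&-1&\\-1&a&-1\\&-1&\end{pmatrix},
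\qquad a=4+\kappa,\qquad \kappa=\frac{bh^2}{\eps^2}.
\end{equation}
The number $t>0$ records how the equations are scaled. The choice in
\cite{MM,NM} is $t=\eps$, while $t=1$ gives the usual five-point Laplacian
plus $\kappa I$.

The Cholesky factor $L$ of $A$ has $m^3+m-1$ nonzero entries, most of which
are tiny. MacLachlan and Madden~\cite{MM} traced the poor performance of
direct solvers for small $\eps$ to \emph{subnormal} entries. These lie
between the smallest positive floating-point number, $\eta$, and the
smallest normalised one, $\rmin$, and many processors handle them slowly.
Nhan and Madden~\cite{NM} estimated the entries of $L$ in exact arithmetic
for $\eps\ll h$. By comparing the estimates with $\eta$ and $\rmin$, they
predicted which entries are subnormal and which underflow to zero. They
concluded that only $\Oh(N^2)$ entries are nonzero in practice, and proposed
extending the analysis to convection-diffusion problems.

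This reasoning treats a computed entry as the rounded value of the exact
one. That can give the wrong prediction for almost every entry. Take $t=1$
and $a=9/2$. Away from the boundary, the diagonal entries of $L$ are about
$1.98$ and the subdiagonal ones about $-0.55$. Along a row of $L$, each
fill-in entry is obtained mainly by multiplying its predecessor by $0.55$
and dividing by $1.98$. But $0.55\eta$ rounds to $\eta$, and so does
$\eta/1.98$. The decay therefore stops at $\eta$.
Table~\ref{tab:example} shows how many entries are affected. In contrast,
if this matrix is multiplied by $4$, which only doubles the exact factor,
then the computed factor has $\Oh(N^2)$ nonzero entries.

\begin{table}[htb]
\centering
\begin{tabular}{l||r|r||r|r}
Precision&\multicolumn{2}{c||}{single}&\multicolumn{2}{c}{double}\\
$N$&512&2048&4096&16384\\\hline
Nonzeros in the exact $L$&$1.33\times10^{8}$&$8.58\times10^{9}$&
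$6.87\times10^{10}$&$4.40\times10^{12}$\\
Spurious subnormals, at least&$6.56\times10^{7}$&$7.34\times10^{9}$&
$3.72\times10^{10}$&$3.83\times10^{12}$\\
Proportion, at least&49\%&85\%&54\%&87\%
\end{tabular}
\caption{Entries that are computed as subnormal although their exact values
round to zero, for $t=1$ and $a=9/2$. The figures are lower bounds from
Proposition~\ref{prop:example}, not measurements.}\label{tab:example}
\end{table}

Our aim is to decide when this happens. We assume that $\kappa\ge1/2$ and
that the diagonal of $A$ is of moderate size (between $2^{-40}$ and $2^{40}$
in double precision). Theorem~\ref{thm:main} then shows that, outside narrow
margins around three explicit thresholds, the proportion of subnormal
entries in the computed factor tends to $0$, $1/2$ or $1$ as $N\to\infty$.
For $t=1$ the limit jumps from $1$ to $0$ near $\kappa=0.56$. The
$\Oh(N^2)$ count of \cite{NM} is correct for the scaling used there, and for
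all admissible scalings if $\kappa\ge0.8$. It fails for some scalings if
$\kappa\le0.77$. When $b=1$, the limit of its validity is thus
$\eps\approx1.13h$, just outside the range $\eps\le h$ studied in \cite{NM}.
For convection-diffusion problems, Theorem~\ref{thm:LU} shows that taking
$\eps$ small gives no protection.

That rounding can arrest a decaying linear recurrence is classical. It is
the dead band, or limit cycle, effect in recursive digital
filters~\cite{Jackson}, and it has also been studied in floating-point
arithmetic~\cite{BW}. The idea behind our Lemma~\ref{lem:prop} is an instance
of it. For matrix factorisations, Demmel~\cite{Demmel} bounded the errors
caused by underflow, but such bounds do not distinguish $0$ from $\eta$.
Zounon, Higham, Lucas and Tisseur~\cite{ZHLT} showed that cascading fill-in
produces subnormals that slow down sparse $LU$ factorisation in single
precision. We know of no earlier result showing that rounding changes the
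order of the number of subnormals in a factor, or determining when it does.

In Section~\ref{sec:exact} we describe the exact factor, and in
Section~\ref{sec:round} we compare the computed factor with it, uniformly in
$N$. The subnormal entries are located in Section~\ref{sec:dist}.
Section~\ref{sec:LU} treats convection-diffusion, and
Section~\ref{sec:concl} gives our conclusions. Throughout, $\Oh(\cdot)$
denotes an upper bound on magnitude with an absolute constant.

\section{The computed factors on a uniform mesh}

\subsection{The magnitude of the exact entries}\label{sec:exact}

We identify each index with a node $(x,y)$, $1\le x,y\le m$, where $x$ varies
fastest. The entries of $L$ are given by
\begin{equation}\label{eq:alg}
l(j,j)=\Big(a(j,j)-\sum_{k<j}l(j,k)^2\Big)^{1/2},\qquad
l(i,j)=\frac{a(i,j)-\sum_{k<j}l(i,k)l(j,k)}{l(j,j)}\quad(i>j),
\end{equation}
and vanish if $i-j>m$. Borrowing the names of the blocks in \cite{NM}, we say
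that an off-diagonal entry $l(i,j)$ in the band has
\begin{itemize}
\item type $P_d$, $d\ge0$, if $i=(x,y+1)$ and $j=(x+d,y)$;
\item type $Q_d$, $d\ge1$, if $i=(x+d,y)$ and $j=(x,y)$.
\end{itemize}
We call $d$ its \emph{distance}. There are $N^3/2+\Oh(N^2)$ entries of each
of the two kinds. Since only $k\ge i-m$ contributes to \eqref{eq:alg}, the
products there have the following types, each occurring at most once:
\begin{equation}\label{eq:types}
\begin{array}{ll}
\text{for an entry of type }P_d:&P_eQ_{d-e}\quad(0\le e<d);\\
\text{for an entry of type }Q_d:&P_eP_{d+e}\quad(e\ge0),\qquad Q_eQ_{d+e}\quad(e\ge1);\\
\text{for a diagonal entry}:&P_eP_e\quad(e\ge0),\qquad Q_eQ_e\quad(e\ge1).
\end{array}
\end{equation}

Far from the boundary, $L$ approaches the half-plane spectral factor of the
stencil, which goes back to Whittle~\cite{Whittle} and to Helson and
Lowdenslager~\cite{HL}. We derive the facts that we need.

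\begin{lemma}\label{lem:exact}
Let $a>4$. There are positive numbers $\sigma$, $p_0,p_1,\dots$ and
$q_1,q_2,\dots$, depending only on $a$, with the following properties.
\begin{enumerate}
\item[(a)] We have $l(j,j)\ge t\sigma$, and entries of types $P_d$ and $Q_d$
lie in $[-t\sigma p_d,0]$ and $[-t\sigma q_d,0]$, respectively. As the
distance of $j$ from the boundary grows, the ratios
\[
\frac{l(j,j)}{t\sigma},\qquad\frac{|l(j+1,j)|}{t\sigma q_1},\qquad
\frac{|l(j+m,j)|}{t\sigma p_0}
\]
tend to $1$, uniformly in $m$, $t$ and $a\ge4.499$.
\item[(b)] The magnitudes of the off-diagonal entries of $L$, and the numbers
$p_d$ and $q_d$, are nonincreasing in $a$. The ratio $\sigma^2/a$ is
increasing in $a$, and less than $1$.
\item[(c)] If $0<\rho\le1$ and $\rho+1/\rho\le a-2$, then $p_d,q_d\le\rho^d$.
\item[(d)] We have $p_0=\sigma^{-2}$, $p_1=p_0q_1$ and
$\sum p_d+\sum q_d=1-\sqrt\kappa/\sigma$. Moreover,
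\begin{equation}\label{eq:series}
\ln\sigma^2=\ln a-\sum_{n=2,4,\dots}c_n,\qquad
q_1=\sum_{n=1,3,\dots}c_n,\qquad\text{where }
c_n=\frac1{na^n}\binom{n}{\lfloor n/2\rfloor}^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $t=1$. For $i\ge j$, let $W(i,j)$ be the sum of $a^{1-n}$ over all
walks in the grid from $j$ to $i$, of any length $n\ge1$, whose intermediate
nodes all precede $j$. Expanding the inverse of the leading block of $A$ in a
Neumann series gives
\begin{equation}\label{eq:walk}
l(j,j)^2=a-W(j,j),\qquad l(i,j)\,l(j,j)=-W(i,j)\quad(i>j).
\end{equation}
Let $W_\infty$ be the corresponding sum on $\mathbb Z^2$, ordered row by row.
Put $\sigma^2=a-W_\infty(j,j)$, and let $p_d$ or $q_d$ be
$W_\infty(i,j)/\sigma^2$, according to the type of $(i,j)$. Walks longer than
$r$ contribute at most $4\sum_{n\ge r}(4/a)^n$. So $W$ increases to $W_\infty$
as the grid grows around $j$, uniformly for $a\ge4.499$. Every pivot is at
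least the smallest eigenvalue of $A$, so $\sigma^2\ge\kappa$. Also
$W(i,j)\ge1$ for adjacent nodes. Statements (a) and (b) follow.

The vectors $\phi(x,y)=\rho^{\pm x}$ satisfy $A\phi\ge0$. Since $L^{-1}\ge0$
entrywise, we have $L^T\phi\ge0$, that is,
$\sum_{i>j}|l(i,j)|\phi(i)\le l(j,j)\phi(j)$. In the limit this gives (c)
and, with $\rho=1$, the bound $\sum p_d+\sum q_d\le1$.

Set $F(z)=1-\sum q_dz^d$ and $G(z)=\sum p_dz^d$. By monotone convergence we
may pass to the limit in \eqref{eq:alg}. In view of \eqref{eq:types}, the
result is
\[
\sigma^2FG=1,\qquad \sigma^2\big(|F|^2+|G|^2\big)=a-2\cos\xi
\qquad(z=\mathrm e^{\mathrm i\xi}).
\]
The first identity gives $p_0$ and $p_1$. At $z=1$ the two together give
$\sigma^2(F-G)^2=\kappa$, and $F(1)\ge G(1)$, which yields the sum in (d).

On the unit circle $|F|\ge1-\sum q_d\ge|G|$. Hence
$\theta=\ln(\sigma^2|F|^2)$ is the nonnegative solution of
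$2\cosh\theta=a-2\cos\xi$, and so
\[
\ln\sigma^2+2\operatorname{Re}\ln F(\mathrm e^{\mathrm i\xi})
=\frac1{2\pi}\int_0^{2\pi}\ln(a-2\cos\xi-2\cos\xi')\,d\xi' .
\]
The function $F$ has no zero in the closed unit disc, and
$\ln F(z)=-q_1z+\cdots$. Expand the integrand in powers of $1/a$ and compare
the Fourier coefficients of orders $0$ and $1$. This gives
\eqref{eq:series}, because $\binom n{\lfloor n/2\rfloor}^2$ counts the walks
of length $n$ in $\mathbb Z^2$ from the origin to itself ($n$ even) or to a
given neighbour ($n$ odd).
\end{proof}

Since $c_{n+2}/c_n<16/a^2$, the tails in \eqref{eq:series} are bounded by
geometric series. Ten terms of each sum suffice for all the numerical values
in this paper. At $a=4.499$ they give $3.92<\sigma^2<3.925$ and
$0.275<q_1<0.277$. By (d) and (b), for every $a\ge4.499$,
\begin{equation}\label{eq:numbers}
p_0<0.256,\qquad q_1<0.277,\qquad p_1<0.071,\qquad
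\sum_{d\ge2}(p_d+q_d)<0.044 .
\end{equation}

\subsection{The effect of rounding}\label{sec:round}

Let $\hat L$ be the result of evaluating \eqref{eq:alg} in IEEE single or
double precision, with rounding to nearest and gradual underflow. The sums
may be accumulated in any order, with or without fused multiply-adds. We write
$\uu$ for the unit roundoff and $\eta=2^{-E}$. In this section and the next
we make the following assumption.
\begin{quote}
(H)\quad The entries $-t^2$ and $\alpha=t^2a$ of $A$ are floating-point
numbers, $\kappa\ge1/2$, and $\alpha$ lies in the range given in
Table~\ref{tab:formats}.
\end{quote}
There is no restriction on $N$.

\begin{table}[htb]
\centering
\begin{tabular}{l||c|c|c|c|c}
&$\uu$&$E$&$\rmin$&range of $\alpha$&margin $\tau$\\\hline
single&$2^{-24}$&149&$2^{23}\eta$&$[2^{-20},2^{20}]$&$10^{-3}$\\
double&$2^{-53}$&1074&$2^{52}\eta$&$[2^{-40},2^{40}]$&$10^{-10}$
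\end{tabular}
\caption{Constants for the two formats.}\label{tab:formats}
\end{table}

We use three properties of the arithmetic, with $R(v)=\lfloor v+1/2\rfloor$.
\begin{enumerate}
\item[(F1)] Rounding is monotone, and it changes $v$ by at most
$\max\{\uu|v|,\eta/2\}$. The sum of two floating-point numbers has relative
error at most $\uu$, and is exact if it is below $\rmin$.
\item[(F2)] A product smaller than $\eta/2$ has no effect on a sum. If all
terms have the same sign, a product larger than $\eta/2$ makes the sum
nonzero.
\item[(F3)] Below $\rmin$, a product of magnitude $v\eta$ changes a partial
sum by at most $R(v)\eta$.
\end{enumerate}

We shall enclose $\hat L$ between two exact factors. Put $\zeta=\tau/5$ and
$a_\pm=(1\pm\zeta)a$, so that $a_-\ge4.499$. Let $L^\pm$ be the exact factor
of \eqref{eq:A} with $a_\pm$ in place of $a$, and define
\[
T=t\sigma(a_-),\qquad \gamma=3E\uu,\qquad \rho=2^{-0.99},\qquad
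\omega=10E\eta\,(1+1/T).
\]
Lemma~\ref{lem:exact}(c) applies to $a_-$ with this $\rho$. In both formats,
\begin{equation}\label{eq:sizes}
\zeta\ge6\gamma,\qquad 0.87\alpha\le T^2\le\alpha,\qquad
\max\{\omega,T\omega\}<\min\{2^{34}\eta,\ \rmin/4\},\qquad \omega/T<2^{-90}.
\end{equation}

\begin{lemma}\label{lem:compare}
Under (H), the factorisation runs to completion. For all $i>j$ we have
$\hat l(i,j)\le0$ and
\begin{gather}
(1+\gamma)\,l^-(j,j)\le\hat l(j,j)\le(1-\gamma)\,l^+(j,j),\label{eq:diag}\\
|l^+(i,j)|-\omega\le|\hat l(i,j)|\le|l^-(i,j)|+\omega.\label{eq:off}
\end{gather}
In particular, $\hat l(j,j)\ge T$, and an entry of $\hat L$ at distance $d$
has magnitude at most $T\rho^d+\omega$.
\end{lemma}

\begin{proof}
Suppose that the claims hold for the columns before $j$. Call a product in
\eqref{eq:types} \emph{remote} if both factors have distance at least $E$. A
remote product of computed entries is at most
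\[
(T\rho^E+\omega)^2\le2^{70-1.98E}<\eta/2,
\]
so it has no effect. For $L^+$, the remote products in any one sum add up to
at most $2T^2\sum_{e\ge E}\rho^{2e}<\eta$. Each sum contains fewer than $2E$
other products, whatever the value of $N$.

Let $\hat S$ be the exact sum of the squares $\hat l(j,k)^2$ that are not
remote, and let $S^\pm=\sum_{k<j}l^\pm(j,k)^2$. Since
$2T\omega+2E\omega^2+\eta\le\gamma\alpha$, the induction hypothesis gives
$S^+-\gamma\alpha\le\hat S\le S^-+\gamma\alpha$. As $S^-\le\alpha-T^2$, we
have $\hat S\le\alpha/2$. By (F1), the computed radicand is positive and
$|\hat l(j,j)^2-(\alpha-\hat S)|\le2\gamma\alpha$. Now
$l^\pm(j,j)^2=(1\pm\zeta)\alpha-S^\pm$ and $\zeta\ge6\gamma$, so
\[
l^-(j,j)^2+3\gamma\alpha\le\hat l(j,j)^2\le l^+(j,j)^2-3\gamma\alpha .
\]
This implies \eqref{eq:diag}.

For $i>j$, all terms of the numerator in \eqref{eq:alg} are nonpositive, so
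$\hat l(i,j)\le0$. Let $\hat\Sigma$ be $|a(i,j)|$ plus the exact sum of the
products $\hat l(i,k)\hat l(j,k)$ that are not remote. By (F1),
\begin{equation}\label{eq:err}
\Big|\,|\hat l(i,j)|-\frac{\hat\Sigma}{\hat l(j,j)}\Big|
\le\frac{\gamma\hat\Sigma+2E\eta}{\hat l(j,j)}+\frac\eta2 .
\end{equation}
Among the factors of these products, the types $P_0$ and $Q_1$ occur at most
once, and every other type at most twice. By \eqref{eq:numbers}, the
corresponding entries of $L^-$, and hence those of $L^+$, have magnitudes
that sum to less than $0.77T$. Applying \eqref{eq:off} to each factor, and
using $2E\omega^2+\eta\le0.01T\omega$, we obtain
\[
|l^+(i,j)|\,l^+(j,j)-0.78T\omega\le\hat\Sigma\le
|l^-(i,j)|\,l^-(j,j)+0.78T\omega .
\]
Substitute this and \eqref{eq:diag} into \eqref{eq:err}. The result is
\eqref{eq:off} with $\omega$ replaced by $0.78\omega+2E\eta/T+\eta/2$, which
is less than $\omega$.
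\end{proof}

\subsection{Distribution of the subnormal entries}\label{sec:dist}

Lemma~\ref{lem:compare} shows that distant entries are either subnormal or
zero. We first give a condition under which they cannot be zero.

\begin{lemma}\label{lem:prop}
Assume (H). Let $\Omega$ be a rectangle of nodes such that, in each column
$j\in\Omega$ of $\hat L$, the diagonal entry is less than $2$ and the entry of
type $Q_1$, if there is one, exceeds $1/2$ in magnitude. Let $(x,y)$ and
$(x+d,y)$ belong to $\Omega$, with $d\ge0$ and $y<m$.
\begin{enumerate}
\item[(a)] The entry in row $(x,y+1)$ and column $(x+d,y)$ is nonzero.
\item[(b)] Suppose also that the entries of type $P_0$ in the columns of
$\Omega$ exceed $1/2$ in magnitude, that $(x,y+1)\in\Omega$, and that
$d\ge1$. Then the entry in row $(x+d,y+1)$ and column $(x,y+1)$ is nonzero.
\end{enumerate}
\end{lemma}

\begin{proof}
A nonzero numerator has magnitude at least $\eta$. After division by a
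positive number less than $2$ it exceeds $\eta/2$, and so is not rounded to
zero. It therefore suffices to show that the numerators are nonzero.

For (a), this is clear when $d=0$. For $d\ge1$, the term with $k=(x+d-1,y)$
is the product of an entry of type $Q_1$ and the entry given by (a) for
$d-1$. By induction it exceeds $\eta/2$, and (F2) applies. For (b), the term
with $k=(x+d,y)$ is the product of an entry of type $P_0$ and the entry in
(a), and (F2) applies again.
\end{proof}

This already proves the bounds in Table~\ref{tab:example}.

\begin{proposition}\label{prop:example}
Let $t=1$, $a=9/2$ and $m\ge E+3$. Every entry of the exact factor at distance
at least $E+2$ rounds to zero. At least $(m-3)(m-E-2)(m-E-3)$ of these entries
are subnormal in $\hat L$.
\end{proposition}

\begin{proof}
Here $\sigma<2$, and Lemma~\ref{lem:exact}(c) applies with $1/2$ in place of
$\rho$. So the exact entries in question are smaller than
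$2^{1-d}\le\eta/2$. By Lemma~\ref{lem:compare}, the computed ones are smaller
than $2\rho^{E+2}+\omega<\rmin$.

Let $\Omega=\{x\ge2,\ y\ge3\}$ and $j=(x,y)\in\Omega$. Two walks of length $2$
contribute to $W(j,j)$. On $\mathbb Z^2$ there are seven of length $4$: four
through $(x-1,y-1)$, and one through each of $(x-2,y)$, $(x,y-2)$ and
$(x+1,y-1)$. At least six of them lie in the grid. By \eqref{eq:walk} and
\eqref{eq:diag},
\[
\hat l(j,j)^2\le a_+-2/a_+-6/a_+^3<3.991 .
\]
The entries of types $P_0$ and $Q_1$ in column $j$ have numerators of
magnitude at least $1$, so their own magnitudes exceed $1/2$. For each
$d\le m-2$ with $d\ge E+2$, Lemma~\ref{lem:prop} now gives $(m-3)(m-1-d)$
nonzero entries of type $P_d$, and as many of type $Q_d$. Summing over $d$
completes the proof.
\end{proof}

For a converse we must exclude every other way in which rounding could
sustain the fill-in, including the combined effect of many products. We do so
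by lowering an integer bound on the distant entries in steps. Say that
$B(D,\ell)$ holds if every entry of $\hat L$ at distance at least $D$ has
magnitude at most $\ell\eta$. By Lemma~\ref{lem:compare}, $B(D_0,\ell_0)$
holds with
\[
D_0=E+56,\qquad \ell_0=\lfloor2\omega/\eta\rfloor .
\]

A computed entry of type $P_e$ or $Q_e$ has magnitude at most $T\bar p_e$ or
$T\bar q_e$, where $\bar p_e=p_e(a_-)+\omega/T$ and
$\bar q_e=q_e(a_-)+\omega/T$. For $X\ge0$ define
\[
H(X)=\sum_{e=1}^{39}\big(R(\bar p_eX)+R(\bar q_eX)\big).
\]
Since $R(v)\le2v$ for $v\ge0$, \eqref{eq:numbers} and \eqref{eq:sizes} give
$\bar p_0<0.26$ and
\[
H(X)\le R(0.28X)+R(0.072X)+\lfloor0.09X\rfloor .
\]
The right-hand side is at most $0.442X+1$, which is less than $X/2$ for
$X\ge18$. On $[0,18]$ it has seven unit jumps, whose positions, rounded down,
are
\[
1.78,\quad5.35,\quad6.94,\quad8.92,\quad11.11,\quad12.5,\quad16.07 .
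\]
For $n\ge2$ the $n$th jump lies beyond $2n$. Hence
\begin{equation}\label{eq:H}
H(X)=0\ \text{ if }X<1.78,\qquad H(X)\le1\ \text{ if }X<5,\qquad
H(X)<X/2\ \text{ if }X>2 .
\end{equation}

\begin{lemma}\label{lem:step}
Assume (H). Let $D\ge D_0$, and let $0\le\ell'<\ell\le\ell_0$ be integers with
\begin{equation}\label{eq:C}
R(0.26\,T\ell')+H(T\ell)<T(\ell'+\tfrac12).
\end{equation}
Then $B(D,\ell)$ implies $B(D+40,\ell')$.
\end{lemma}

\begin{proof}
We use induction over the columns. Consider an entry at distance $d\ge D+40$.
In each of its products, the distances of the two factors sum to at least $d$.
If both are at least $40$, then the product is at most
\begin{equation}\label{eq:mid}
T^2\rho^{D_0}+2T\omega\rho^{40}+\omega^2<\eta/2,
\end{equation}
by \eqref{eq:sizes}, and has no effect.

Every other product has one factor of type $P_e$ or $Q_e$ with $e<40$, and
each such type occurs at most once. The other factor has distance at least
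$d-e\ge D$, so its magnitude is at most $\ell\eta$. The partner of $P_0$ has
distance exactly $d$ and lies in an earlier column, so its magnitude is at
most $\ell'\eta$.

Both $T\ell\eta$ and $\ell\eta$ are below $\rmin$, by \eqref{eq:sizes}. By (F3)
and \eqref{eq:C}, the computed numerator is therefore smaller than
$T(\ell'+\frac12)\eta$. The divisor is at least $T$, so the quotient rounds to
at most $\ell'\eta$.
\end{proof}

\begin{lemma}\label{lem:descent}
Under (H), the statement $B(3410,1)$ holds.
\end{lemma}

\begin{proof}
Given $\ell\ge2$, we find $\ell'\le5\ell/6$ that satisfies \eqref{eq:C}. Put
$X=T\ell$ and use \eqref{eq:H}.
\begin{itemize}
\item If $X<1.78$, take $\ell'=0$.
\item If $1.78\le X<5$ and $T\le3/2$, take $\ell'=R(1/T)$. Then
$T\ell'\le1.75$, so the left side of \eqref{eq:C} is at most $1$, while the
right side exceeds $1$. Also $\ell'\le\ell/1.78+1/2\le5\ell/6$.
\item If $1.78\le X<5$ and $T>3/2$, take $\ell'=\lfloor5\ell/6\rfloor\ge1$.
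The left side is at most $2$, and the right side exceeds $9/4$.
\item If $X\ge5$, take $\ell'=\lfloor5\ell/6\rfloor$. Then
$0.74\ell'+\frac12\ge0.6\ell$, as follows from $\ell'=\ell-1$ for $\ell\le6$
and from $\ell'\ge5(\ell-1)/6$ for $\ell\ge7$. So the left side is less than
\[
0.26\,T\ell'+\tfrac12+\tfrac12X\le0.26\,T\ell'+0.6X\le T(\ell'+\tfrac12).
\]
\end{itemize}
Now apply Lemma~\ref{lem:step} repeatedly, starting from $B(D_0,\ell_0)$ and
stopping when $\ell\le1$. We have $\min\{1,T\}\ell_0\le40E$ and
$40E\,(5/6)^{56}<1.78$. So within $56$ steps we reach $\ell\le1$ or
$T\ell<1.78$, and in the second case one more step gives $\ell=0$. Finally,
$D_0+57\cdot40\le3410$.
\end{proof}

Distant entries can thus only be $0$ or $-\eta$, and it remains to decide
which. We write $v\prec w$ if $v<(1-\tau)w$, with $\tau$ as in
Table~\ref{tab:formats}.

\begin{theorem}\label{thm:main}
Assume (H), and let $\sigma$ and $q_1$ be given by \eqref{eq:series}.
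\begin{enumerate}
\item[(i)] If $2\prec t\sigma$ or $t\sigma q_1\prec\frac12$, then every entry
of $\hat L$ at distance at least $3450$ is zero. So $\hat L$ has $\Oh(N^2)$
nonzero entries.
\item[(ii)] If $t\sigma\prec2$ and $\frac12\prec t\sigma q_1$, then all but
$\Oh(N^2)$ of the entries of types $P_d$ equal $-\eta$. In this case:
\begin{enumerate}
\item[(a)] if $t/\sigma\prec\frac12$, then the entries of type $Q_d$ with
$d\ge3450$ are zero, and $\hat L$ has $N^3/2+\Oh(N^2)$ subnormal entries;
\item[(b)] if $\frac12\prec t/\sigma$, then all but $\Oh(N^2)$ of the entries
of types $Q_d$ also equal $-\eta$, and $\hat L$ has $N^3+\Oh(N^2)$ subnormal
entries.
\end{enumerate}
\end{enumerate}
In every case, only $\Oh(N^2)$ entries of the exact factor round to nonzero
numbers.
\end{theorem}

\begin{proof}
The last claim follows from Lemma~\ref{lem:exact}(a) and (c).

Differentiating \eqref{eq:series} shows that, for $a\ge4.499$, both
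$d\ln\sigma^2/d\ln a$ and $-d\ln q_1/d\ln a$ lie between $0$ and
$(1-16/a^2)^{-1}<4.78$. Replacing $a$ by $a_\pm$ therefore changes the
logarithms of $t\sigma$, $t\sigma q_1$ and $t/\sigma=t\sigma p_0$ by less than
$0.96\tau$. Each assumed inequality $v\prec w$ then remains true in the form
$v<\mathrm e^{-0.04\tau}w$. This margin is far larger than $\omega$.

In case (i), either $T>2$, or else $T\le2$ and $T\bar q_1<1/2$. In the first
event $H(T)<T/2$, by \eqref{eq:H}. In the second $H(T)=0$, because all other
coefficients in $H$ are below $0.072$. So \eqref{eq:C} holds with $\ell=1$ and
$\ell'=0$, and Lemmas~\ref{lem:step} and~\ref{lem:descent} give $B(3450,0)$.

In case (ii), apply Lemma~\ref{lem:exact}(a) to $L^+$, and then
Lemma~\ref{lem:compare}. They give an absolute constant $r$ such that the
nodes at distance at least $r$ from the boundary form a rectangle $\Omega$
satisfying the hypothesis of Lemma~\ref{lem:prop}. In case (b) they also give
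the hypothesis on $P_0$. Lemma~\ref{lem:prop} covers all entries of the
relevant kind except those in $\Oh(N)$ rows and columns of $\hat L$, which
number $\Oh(N^2)$. A further $\Oh(N^2)$ entries have distance below $3410$. The
rest are nonzero, and so equal $-\eta$ by Lemma~\ref{lem:descent}.

It remains to treat an entry of type $Q_d$, $d\ge3450$, in case (a). As in
\eqref{eq:mid}, only the products $P_eP_{d+e}$ and $Q_eQ_{d+e}$ with $e<40$ can
have an effect. Their second factors have magnitude at most $\eta$. Since
$T<2$ and $T\bar p_0<1/2$, every first factor other than $Q_1$ is smaller than
$1/2$. This leaves only $Q_1Q_{d+1}$, which is zero by induction over the
columns.
\end{proof}

We now apply the theorem to particular scalings, always under (H).

For the scaling $t=\eps$ of \cite{NM} we have $\alpha=4\eps^2+bh^2$. Whenever
$\alpha\le1$, we get $t\sigma q_1<0.277$, and case (i) applies. This proves the
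$\Oh(N^2)$ count of \cite{NM} for the computed factor.

For $t=1$, the outcome depends only on whether $\sigma<2$. The equation
$\sigma=2$ has a single root, $\kappa_1\in(0.56,0.57)$. In both formats, case
(ii)(b) holds for $0.5\le\kappa\le0.55$ and case (i) holds for
$\kappa\ge0.57$. Each entry takes part in $\Oh(N)$ multiplications. So in the
former range, all but $\Oh(N^3)$ of the $N^4/2+\Oh(N^3)$ multiplications of the
band algorithm have two subnormal operands.

If $t$ is free, the outcome depends on whether $q_1<1/4$. The equation
$q_1=1/4$ has a single root, $\kappa_2\in(0.78,0.79)$. For $\kappa\ge0.8$ we
have $4q_1<(1-\tau)^2$, so case (i) holds for every $t$. For $\kappa\le0.77$ we
have $4q_1>(1-\tau)^{-2}$, so case (ii) holds on a nonempty interval of values
of $t$. For example, $\kappa=3/4$ and $t^2=15/16$ give
\[
t\sigma\approx1.991,\qquad t\sigma q_1\approx0.503,\qquad t/\sigma\approx0.471,
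\]
which is case (ii)(a). Finally, case (ii) requires $t\sigma>1.8$. Multiplying
$A$ by $4$ therefore always converts it to case (i).

\subsection{Convection-diffusion problems}\label{sec:LU}

The examples above rely on two successive roundings, because $q_1<1/2$. With
convection, a multiplier can exceed $1/2$, and then one rounding is enough.
Consider a matrix $C$, in natural order, with the stencil
\begin{equation}\label{eq:CD}
\begin{pmatrix}&-c_D&\\-c_W&\alpha&-c_D\\&-c_S&\end{pmatrix},\qquad
0.51\le\frac{c_W}\alpha\le0.6,\quad 0<\frac{c_S}\alpha\le\frac12,\quad
0<\frac{c_D}\alpha\le\frac1{400}.
\end{equation}
For instance, the upwind scheme for $-\eps\Delta u+4u_x+3u_y=f$, multiplied by
$h$, has $c_D=\eps/h$, $c_W=4+c_D$, $c_S=3+c_D$ and $\alpha=7+4c_D$. Its rounded
coefficients satisfy \eqref{eq:CD} whenever $\eta\le\eps/h\le1/60$.

We compute $C=LU$ by Gaussian elimination without pivoting. Starting from
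$S=C$, step $k$ forms $l(i,k)=s(i,k)/s(k,k)$ and replaces $s(i,j)$ by
$s(i,j)-l(i,k)s(k,j)$, for $i,j>k$. An entry of $U$ is given the type and
distance of the transposed position.

\begin{theorem}\label{thm:LU}
Let the coefficients in \eqref{eq:CD} be double precision numbers, with
$2^{-40}\le\alpha\le8$, and let $1850\le m\le2^{28}$. Every entry of the exact
$U$ at distance at least $1850$ rounds to zero. In the factor computed in
double precision, all $(m-1)(m-1849)(m-1850)/2$ entries of type $P_d$ with
$d\ge1850$ are subnormal.
\end{theorem}

\begin{proof}
Put $\nu=2^{41}(10+1/\alpha)\eta$ and, for $1\le x_0\le m$,
\[
\phi(x,y)=\big((2/3)^{|x-x_0|}+\nu\big)10^y .
\]
Then $C\phi\ge(1-0.9-0.05-11.5/400)\alpha\phi\ge\alpha\phi/50$. We claim that,
throughout the elimination, the active matrix $S$ has nonpositive off-diagonal
entries, has diagonal entries in $(0,\alpha]$, and satisfies
$S\phi\ge\alpha\phi/100$ for every $x_0$. Taking for $x_0$ the first coordinate
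of $j$, the claim implies that an entry at distance $d$ satisfies
\begin{equation}\label{eq:LUdecay}
|s(i,j)|\le10\alpha\,\frac{(2/3)^d+\nu}{1+\nu}\le10\alpha .
\end{equation}

Suppose that the claim holds up to step $k$. If this step were exact, it would
add $|l(i,k)|(S\phi)(k)\ge0$ to $(S\phi)(i)$. Rounding adds an error of at most
$4\uu|s(i,j)|+(10\alpha+1)\eta$ to an updated off-diagonal entry $s(i,j)$, and
at most $4\uu\alpha+(10\alpha+1)\eta$ to a diagonal one. The updated entries of
row $i$ lie in columns $j$ with distinct first coordinates, and for these
\[
\sum_j\phi(j)\le(5+m\nu)\,10\,\phi(i)/\nu\le60\,\phi(i)/\nu .
\]
Row $i$ is updated at most $m$ times. The total decrease of $(S\phi)(i)$ is
therefore at most
\[
m\big(8\uu+60\cdot2^{-41}\big)\alpha\phi(i)<\alpha\phi(i)/100 .
\]
Since rounding is monotone, no entry of $S$ increases. The claim follows.

For $d\ge1850$ we have $10\alpha(2/3)^d<\eta/2$. Also $10\alpha\nu<\rmin/2$. By
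\eqref{eq:LUdecay}, the computed entries of $U$ at these distances are below
$\rmin$. The same argument without rounding, and with $\nu=0$, shows that the
exact entries are below $\eta/2$.

Finally, let $i=(x,y+1)$ and $j=(x+d,y)$. If $d=0$, the computed entry $(j,i)$
of $U$ has magnitude at least $c_D$. If $d\ge1$, the computed multiplier
$l(j,j-1)$ exceeds $1/2$ in magnitude, because $c_W/\alpha\ge0.51$. Step $j-1$
subtracts from entry $(j,i)$ the product of this multiplier and entry
$(j-1,i)$. By (F2) and induction on $d$, every entry of type $P_d$ is nonzero.
\end{proof}

\section{Conclusions}\label{sec:concl}

The magnitudes of the exact entries do not determine even the order of the
number of subnormals in a computed factor. For the matrices \eqref{eq:A}, under
(H) and outside the margins in Theorem~\ref{thm:main}, that order is decided by
comparing the limiting diagonal entry of $L$ with $2$, and its two largest
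off-diagonal entries with $1/2$. The count in \cite{NM} is independent of
scaling for $\kappa\ge0.8$, and this bound cannot be lowered to $0.77$. The
spurious entries are far too small to matter for normwise accuracy. Their
effect on running time depends on the processor, and we have not measured it.

We have not classified the cases with $\kappa<1/2$, variable $b$, layer-adapted
meshes or fill-reducing orderings. For convection-diffusion problems we have
given examples only. They show that an extension of \cite{NM} to those problems
must take account of rounding, even when $\eps$ is very small.

\end{document}
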